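# A Short Proof of the Level and Power Bounds for the Minimal MMD Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of two samples may be passed through its own parametric transformation, and we ask whether some choice of parameters makes the two distributions agree. Zhou, Ravi, Ithapu, Johnson, Wahba and Singh test this by minimizing the maximum mean discrepancy (MMD) over the parameters. Their main theorem bounds the resulting statistic under the null and the alternative. We give a self-contained proof of that theorem, with its stated constants, in about a page. The key step is that a Gaussian potential does not increase, on average, when one observation is added. This step follows from Hoeffding's scalar lemma by completing a square. It replaces symmetrization, Rademacher averages, McDiarmid's inequality and the two-sample theorem of Gretton et al. The proof also allows arbitrary dependence between the two samples.

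## 1 Introduction

Measurements made at different sites often need recalibration before they can be pooled. When the recalibration is estimated from the data, a small remaining discrepancy may mean either that the distributions can be matched or that the fit has adapted to noise. The main theorem of Zhou et al. [1, Theorem 4.3] separates these cases. It bounds the minimal MMD from above, which gives the level of their test, and from below, which gives its power.

The original proof controls the error of a kernel mean in two stages. Its expectation is bounded by symmetrization, and its fluctuation about that expectation by McDiarmid's inequality. Later work shortens the first stage but keeps both. We show that a single elementary estimate is enough.

**A Motivating Example.** Let $S_n$ be a sum of $n$ independent centered Gaussian vectors in the plane, each with covariance $I/2$, and let $F_\tau(v)=\tau^{-1}\exp(\|v\|^2/\tau)$. A Gaussian integral gives $\mathbb E F_{b+n}(S_n)=1/b$ for every $b>0$, so Markov's inequality bounds the tail of $\|S_n\|$. Our observation is that the same relation holds, with "$\le$", for centered features of any kernel with values in $[0,1]$, whatever the dimension of the feature space.

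The **contributions** are as follows. **a)** We prove the main theorem of [1] from this relation and a union bound. **b)** We obtain the constants as stated, whereas the argument printed in [1] loses a factor $\sqrt2$ in the lower bound. **c)** We show that the upper and lower bounds hold on one event, without independence between the samples. **d)** The two estimation theorems of [1] follow in a few more lines.

## 2 Background

Let $\mathcal K$ be a measurable positive definite kernel with separable reproducing kernel Hilbert space $H$, and write $\phi(x)=\mathcal K(x,\cdot)$. As in [1], the kernel is bounded and non-negative:

$$0\le \mathcal K(x,x')=\langle\phi(x),\phi(x')\rangle\le K. \tag{1}$$

The MMD between the laws of $X$ and $X'$ is $\|\mathbb E\phi(X)-\mathbb E\phi(X')\|$. The kernel is *characteristic* if the MMD vanishes only for equal laws.

### 2.1 Related Work

Two lines of work are relevant. The first bounds the error of an empirical kernel mean through McDiarmid's inequality [3]. Gretton et al. [2] and Zhou et al. [1] pair that inequality with symmetrization. The simplest version we know pairs it with a second moment computation and Jensen's inequality. This version appears in Bach [5, Proposition 12] and Tolstikhin et al. [6, Proposition A.1], and the same type of bound underlies minimum MMD estimation [7] and recent work [8]. The bound of [6] is $\sqrt{K/n}\,(1+\sqrt{2\log p^{-1}})$ at failure probability $p$. It is too weak for the stated lower bound of [1], although repeating its proof with (1) removes the factor 2. Ni and Huo [9] obtain uniform bounds over general classes of transformations in terms of Gaussian complexity.

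The second line follows a potential function along the partial sums. Pinelis [10] uses the hyperbolic cosine of the norm for martingales in smooth Banach spaces. Potentials of the form $\tau^{-1/2}\exp(x^2/2\tau)$ go back at least to the method of mixtures [11]. McMahan and Orabona [12] and Orabona and Pál [13] use them for online learning in Hilbert space, through a reduction to one dimension, and [13] also shifts its potentials in time. Rakhlin and Sridharan [14] turn regret inequalities into tail bounds.

*Overview:* We take the idea of a shifted Gaussian potential from the second line. From [1] we keep the comparison with a population minimizer and the rounding of parameters to a finite cover, whose size is part of the statement. The step we have not found in earlier work is inequality (7), with its direct proof. The table compares our argument with the original and with the shortest one we can assemble from the literature.

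| Task | Original [1] | Assembled from [1, 5, 6] | Here |
|---|---|---|---|
| Expected error | Ghost sample, Rademacher signs, Jensen | Second moment, Jensen | Not needed |
| Tail of the error | McDiarmid | McDiarmid | Completing a square, Markov |
| Two-sample upper bound | Theorem 7 of [2] | The two steps above | The step above |
| Concentration theorems imported | McDiarmid, Theorem 7 of [2] | McDiarmid | None |

All three arguments ultimately rest on Hoeffding's scalar lemma. The middle one is also short on the page if McDiarmid's inequality is taken for granted. That inequality, however, carries the concentration argument, and its proof needs a Doob martingale and bounds on the conditional ranges of its increments. Our proof applies the scalar lemma to one explicit linear functional and is given in full.

## 3 Model

We observe i.i.d. source inputs $\mathbf x_s^1,\dots,\mathbf x_s^n$ and i.i.d. target inputs $\mathbf x_t^1,\dots,\mathbf x_t^m$. The two samples may depend on each other. The transformations $h(\cdot,\lambda)$ and $g(\cdot,\beta)$ are measurable, with parameters in compact sets $\Omega_\lambda\subset\mathbb R^{d_\lambda}$ and $\Omega_\beta\subset\mathbb R^{d_\beta}$. The population and empirical objectives are

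$$\mathcal M^*(\lambda,\beta)=\big\|\mathbb E\phi(g(\mathbf x_t,\beta))-\mathbb E\phi(h(\mathbf x_s,\lambda))\big\|,$$

$$\mathcal M(\lambda,\beta)=\Big\|\frac1m\sum_{i=1}^m\phi(g(\mathbf x_t^i,\beta))-\frac1n\sum_{i=1}^n\phi(h(\mathbf x_s^i,\lambda))\Big\|.$$

Define the source error

$$\Delta_h(\lambda)=\frac1n\sum_{i=1}^n\phi(h(\mathbf x_s^i,\lambda))-\mathbb E\phi(h(\mathbf x_s,\lambda)),$$

and the target error $\Delta_g(\beta)$ in the same way. By the triangle inequality,

$$|\mathcal M(\lambda,\beta)-\mathcal M^*(\lambda,\beta)|\le\|\Delta_h(\lambda)\|+\|\Delta_g(\beta)\|. \tag{2}$$

### 3.1 Minimal MMD test statistic

The hypotheses are:

**H₀**: For some $(\lambda_0,\beta_0)\in\Omega_\lambda\times\Omega_\beta$, the variables $h(\mathbf x_s,\lambda_0)$ and $g(\mathbf x_t,\beta_0)$ have the same law.

**H_A**: The two laws differ for every choice of parameters.

The statistic is $\mathcal M(\hat\lambda,\hat\beta)$, where $(\hat\lambda,\hat\beta)$ is a measurable minimizer of $\mathcal M$. Under $\mathbf H_0$ we have $\mathcal M^*(\lambda_0,\beta_0)=0$. Under $\mathbf H_A$ we write $(\lambda_A,\beta_A)$ for a minimizer of $\mathcal M^*$.

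## 4 Consistency

We use the Hölder conditions of [1]. For positive constants $L_h,L_g,r_h,r_g$, all inputs and all admissible parameters,

**(A1)** $\quad\|\phi(h(\mathbf x_s,\lambda_1))-\phi(h(\mathbf x_s,\lambda_2))\|\le L_h\,d(\lambda_1,\lambda_2)^{r_h}$,

**(A2)** $\quad\|\phi(g(\mathbf x_t,\beta_1))-\phi(g(\mathbf x_t,\beta_2))\|\le L_g\,d(\beta_1,\beta_2)^{r_g}$.

Here $d$ is the distance given by a norm. Both objectives are then continuous, so their minima are attained.

The size $|\Omega_\lambda|$ has the meaning it has in [1, supplement, (48)–(49)]: $\Omega_\lambda$ is covered by at most $|\Omega_\lambda|\delta^{-d_\lambda}$ balls of radius $\delta$ centered in $\Omega_\lambda$. The same goes for $|\Omega_\beta|$. We need these covers only at the respective radii

$$\delta_h=\Big(\frac{K}{nL_h^2}\Big)^{1/(2r_h)},\qquad \delta_g=\Big(\frac{K}{mL_g^2}\Big)^{1/(2r_g)}.$$

Since the sets are bounded, finite sizes can be chosen that work for all $m,n$. Section B.1 explains why they cannot in general be read as volumes. For $0<\epsilon<1$ put

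$$C^{(h,\epsilon)}=\log(2|\Omega_\lambda|)+\log\epsilon^{-1}+\frac{d_\lambda}{r_h}\log\frac{L_h}{\sqrt K},\qquad C^{(g,\epsilon)}=\log(2|\Omega_\beta|)+\log\epsilon^{-1}+\frac{d_\beta}{r_g}\log\frac{L_g}{\sqrt K},$$

$$U(\epsilon)=\sqrt{\frac{2K(m+n)\log\epsilon^{-1}}{mn}}+\frac{2\sqrt K}{\sqrt n}+\frac{2\sqrt K}{\sqrt m},$$

$$R(\epsilon)=\sqrt{\frac Kn}\left(4+\sqrt{C^{(h,\epsilon)}+\frac{d_\lambda}{2r_h}\log n}\right)+\sqrt{\frac Km}\left(4+\sqrt{C^{(g,\epsilon)}+\frac{d_\beta}{2r_g}\log m}\right).$$

The theorems below are numbered as in [1] and proved in the supplement.

### 4.1 Estimation Consistency

**Theorem 4.1 (MMD Convergence).** *Under $\mathbf H_0$, as $m,n\to\infty$,*

$$\mathcal M^*(\hat\lambda,\hat\beta)=O_P\left(\max\left\{\sqrt{\frac{\log n}{n}},\sqrt{\frac{\log m}{m}}\right\}\right).$$

**Theorem 4.2 (Consistency).** *Suppose $\mathbf H_0$ holds, $\mathcal K$ is characteristic, and the matching pair $(\lambda_0,\beta_0)$ is unique. Then $(\hat\lambda,\hat\beta)\to(\lambda_0,\beta_0)$ in probability.*

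*Remarks:* Both conditions on the kernel and the matching pair are also assumed in [1, Section 4].

### 4.2 Power of the Hypothesis Test

We now state the main theorem.

**Theorem 4.3 (Hypothesis Testing).** *Assume (1), (A1) and (A2), and let $\alpha,\epsilon\in(0,1)$.*

*(a) Under $\mathbf H_0$, with probability at least $1-\alpha$,*

$$0\le\mathcal M(\hat\lambda,\hat\beta)\le U(\alpha). \tag{3}$$

*(b) Under $\mathbf H_A$, with probability at least $1-\epsilon$,*

$$\mathcal M^*(\lambda_A,\beta_A)-R(\epsilon)\le\mathcal M(\hat\lambda,\hat\beta)\le\mathcal M^*(\lambda_A,\beta_A)+U(\epsilon). \tag{4}$$

*Remarks:* By (3), the test that rejects when the statistic exceeds $U(\alpha)$ has level $\alpha$. For a characteristic kernel $\mathcal M^*(\lambda_A,\beta_A)>0$, so (4) shows that the power tends to one.

The proof in [1] treats the two sides of (4) separately, each with failure probability $\epsilon$. Its choice of deviation [1, supplement, (50)] also puts an extra factor $\sqrt2$ on the square roots containing $C^{(h,\epsilon)}$ and $C^{(g,\epsilon)}$. We obtain (4) as written, using the non-negativity in (1) to avoid that factor. Allowing dependent samples is relevant to the application in [1], where some participants appear in both batches.

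## 5 Conclusions

The level and power bounds for the minimal MMD test follow from one inequality about one observation. Iterating it bounds the error of a kernel mean, with no separate estimate of the expected error. Applying that bound at a population minimizer and at the centers of a cover gives the theorem with its stated constants.

---

# Supplementary Material

## A Preparatory Results

**Hoeffding's Lemma** [4]. *If a real random variable $Z$ takes values in an interval of length $\ell$, then*

$$\log\mathbb Ee^Z\le\mathbb EZ+\ell^2/8. \tag{5}$$

Indeed, the second derivative of $u\mapsto\log\mathbb Ee^{uZ}$ is the variance of $Z$ under the law reweighted by $e^{uZ}$, so it is at most $\ell^2/4$. Taylor's formula on $[0,1]$ gives (5).

**Lemma A.1.** *Let $Y,Y_1,\dots,Y_n$ be i.i.d. with mean $\mu$, taking values in a set $V\subset H$ such that $0\le\langle y,y'\rangle\le K$ for all $y,y'\in V$. For $0<p<1$,*

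$$\Pr\left(\Big\|\frac1n\sum_{i=1}^nY_i-\mu\Big\|>\sqrt{\frac Kn}\Big(2+\sqrt{\log p^{-1}}\Big)\right)\le\frac p3. \tag{6}$$

*Proof.* Rescale so that $K=1$. Then $\|y\|^2\le1$ and $\|y-y'\|^2\le2$ on $V$. Let $F_\tau(v)=\tau^{-1}\exp(\|v\|^2/\tau)$. We claim that

$$\mathbb E\,F_\tau(v+Y-\mu)\le F_{\tau-1}(v)\qquad\text{for all }v\in H,\ \tau>1. \tag{7}$$

Put $w=(v-\mu)/\tau$, so that $v+Y-\mu=\tau w+Y$. The variable $2\langle w,Y\rangle$ lies in an interval of length $2\sqrt2\,\|w\|$. Expanding the square, using $\|Y\|^2\le1$ and applying (5),

$$\begin{aligned}
\log\mathbb E\exp\frac{\|\tau w+Y\|^2}{\tau}
&\le\tau\|w\|^2+2\langle w,\mu\rangle+\|w\|^2+\frac1\tau\\
&=2\langle w,v\rangle-(\tau-1)\|w\|^2+\frac1\tau\\
&\le\frac{\|v\|^2}{\tau-1}+\log\frac{\tau}{\tau-1}.
\end{aligned}$$

The equality substitutes $\mu=v-\tau w$. The last line uses $\|v-(\tau-1)w\|^2\ge0$ and $\log(1-1/\tau)\le-1/\tau$. Exponentiating and dividing by $\tau$ proves (7).

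Let $S_k=\sum_{i\le k}(Y_i-\mu)$ and $b>0$. Since $Y_k$ is independent of $S_{k-1}$, (7) gives

$$\mathbb EF_{b+n}(S_n)\le\mathbb EF_{b+n-1}(S_{n-1})\le\dots\le F_b(0)=1/b.$$

Take $a=1+\sqrt{\log p^{-1}}$ and $b=n/a$. By Markov's inequality,

$$\Pr\big(\|S_n\|>(1+a)\sqrt n\big)\le\frac{b+n}{b}\exp\Big(-\frac{(1+a)^2n}{b+n}\Big)=(1+a)e^{-a}\cdot e^{-a^2}\le\frac2e\cdot\frac pe<\frac p3,$$

because $a\ge1$ and $a^2\ge1+\log p^{-1}$. $\square$

By (1), the lemma applies to $\Delta_h(\lambda)$ for each fixed $\lambda$, and to $\Delta_g(\beta)$ for each fixed $\beta$ with $m$ in place of $n$.

**Lemma A.2.** *With probability at least $1-\epsilon/3$, we have $|\mathcal M-\mathcal M^*|\le R(\epsilon)$ on all of $\Omega_\lambda\times\Omega_\beta$.*

*Proof.* Cover $\Omega_\lambda$ by $N\le|\Omega_\lambda|\delta_h^{-d_\lambda}$ balls of radius $\delta_h$, and apply (6) at each center with $p=\epsilon/(2N)$. By (A1), moving $\lambda$ to the center of its ball changes $\Delta_h(\lambda)$ by at most $2L_h\delta_h^{r_h}=2\sqrt{K/n}$ in norm. So, except with probability $\epsilon/6$,

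$$\sup_{\lambda\in\Omega_\lambda}\|\Delta_h(\lambda)\|\le\sqrt{\frac Kn}\Big(4+\sqrt{\log(2N/\epsilon)}\Big).$$

Substituting $\delta_h$ gives $\log(2N/\epsilon)\le C^{(h,\epsilon)}+\frac{d_\lambda}{2r_h}\log n$. The same argument bounds $\Delta_g$, and (2) completes the proof. $\square$

## B Consistency

*Proof of Theorem 4.1.* On the event of Lemma A.2,

$$\mathcal M^*(\hat\lambda,\hat\beta)\le\mathcal M(\hat\lambda,\hat\beta)+R(\epsilon)\le\mathcal M(\lambda_0,\beta_0)+R(\epsilon)\le2R(\epsilon).$$

For each fixed $\epsilon$ this has the stated order. $\square$

*Proof of Theorem 4.2.* The continuous function $\mathcal M^*$ vanishes only at $(\lambda_0,\beta_0)$. By compactness it is bounded away from zero outside any open neighborhood of that point. Theorem 4.1 therefore places $(\hat\lambda,\hat\beta)$ in the neighborhood with probability tending to one. $\square$

*Proof of Theorem 4.3.* Fix a minimizer $(\lambda^*,\beta^*)$ of $\mathcal M^*$. Apply (6) with $p=\epsilon$ to $\Delta_h(\lambda^*)$ and to $\Delta_g(\beta^*)$. By (2), except with probability $2\epsilon/3$,

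$$\begin{aligned}
\mathcal M(\hat\lambda,\hat\beta)\le\mathcal M(\lambda^*,\beta^*)
&\le\mathcal M^*(\lambda^*,\beta^*)+\Big(\sqrt{\tfrac Kn}+\sqrt{\tfrac Km}\Big)\Big(2+\sqrt{\log\epsilon^{-1}}\Big)\\
&\le\mathcal M^*(\lambda^*,\beta^*)+U(\epsilon),
\end{aligned}$$

since $n^{-1/2}+m^{-1/2}\le\sqrt{2(m+n)/(mn)}$. Under $\mathbf H_0$ the minimum of $\mathcal M^*$ is zero, and taking $\epsilon=\alpha$ proves (a).

By Lemma A.2, except with probability $\epsilon/3$,

$$\mathcal M(\hat\lambda,\hat\beta)\ge\mathcal M^*(\hat\lambda,\hat\beta)-R(\epsilon)\ge\mathcal M^*(\lambda^*,\beta^*)-R(\epsilon).$$

The two failure probabilities sum to $\epsilon$, which proves (b). $\square$

### B.1 A remark on the constants

This remark concerns the statement and is not used in the proofs. The sizes $|\Omega_\lambda|$ and $|\Omega_\beta|$ enter the proof in [1] only through covering numbers. For a box in the maximum norm with all sides at least $\delta$, the Lebesgue volume is an admissible size, because $\lceil x/2\rceil\le x$ for $x\ge1$. For general compact sets, reading the sizes as volumes would make (4) false.

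To see this, take $\mathcal K(x,x')=e^{-(x-x')^2}$ and $m=n$. Let $\mathbf x_t=0$, $g(x,\beta)=x$, $\Omega_\beta=[0,1]$ and $L_g=r_g=1$. Let $\mathbf x_s$ be uniform on $\{1,\dots,2n\}$, and list the $n$-element subsets of that set as $A_1,\dots,A_J$. Put $\Omega_\lambda=\bigcup_j[2j,2j+1/J]$, which has volume one, and let $h(x,\lambda)=\mathbf 1\{x\notin A_j\}$ on the $j$th interval.

Then (A1) holds with $L_h=\sqrt2$ and $r_h=1$, and $\mathcal M^*$ equals the positive constant $\frac12\|\phi(1)-\phi(0)\|$. Every source sample lies in some $A_j$, so $\mathcal M(\hat\lambda,\hat\beta)=0$ always. With volumes as sizes, $R(\epsilon)$ would tend to zero, and the lower bound would fail for large $n$.
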